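# How Far Moments Determine the Units of a Bayesian Neural Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Under Gaussian weight priors, a unit in layer $\ell$ of a ReLU-like network is sub-Weibull with tail parameter $\ell/2$. This is proved by estimating moments, as is much of the finite-width theory. We determine how far such results can be improved when every moment is known exactly. For every nonlinearity with the extended envelope property, the moments identify the prior of a pre-nonlinearity only in the first two layers. In deeper layers of width $H$, they leave its distribution function undetermined by $\Theta(H^{-1/2})$, which exceeds the whole finite-width correction. For ReLU networks without biases, the ambiguity has order $\min(1,\sqrt{\ell/H})$, and we find its asymptotic constant. We also show that their far tail is determined up to a factor of exactly $\exp(2\pi\cot(\pi/\ell))$, whatever the widths.

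## 1. Introduction

A prior on the weights of a neural network acts through the distribution that it induces on the units. At infinite width this distribution is Gaussian. At finite width it is rarely explicit, and it is mostly studied through moments and cumulants.

Given an input $\boldsymbol h^{(0)}=\boldsymbol x\ne0$, consider the fully connected network
$$
\boldsymbol g^{(j)}=\boldsymbol W^{(j)}\boldsymbol h^{(j-1)}+\boldsymbol b^{(j)},\qquad \boldsymbol h^{(j)}=\phi(\boldsymbol g^{(j)}),
$$
with $H_j$ units in layer $j$. Throughout, $g$ is one coordinate of $\boldsymbol g^{(\ell)}$.

Vladimirova et al. (2019) proved that Gaussian weights give $\|g\|_k\asymp k^{\ell/2}$, so that $g$ is sub-Weibull with optimal tail parameter $\ell/2$. They regard moments as a step towards the full distribution, and they interpret their estimate as an $\mathcal L^{2/\ell}$ penalty on the units. We ask where this route ends. Suppose that the estimate were replaced by the exact value of every moment. What could then be concluded about $g$?

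**Contributions.**

(i) For every nonlinearity allowed by Vladimirova et al. (2019) and every $\ell\ge3$, the distributions sharing all moments with $g$ form a set of Kolmogorov diameter $\Theta(H^{-1/2})$. Adding the absolute moments moves the threshold to $\ell\ge5$ and the diameter to $\Theta(H^{-3/4})$ (Theorem 3.1).

(ii) For ReLU we find the asymptotic value of the diameter, uniformly in the depth (Theorem 3.2). We also find the best upper and lower tail bounds that follow from the moments, and construct distributions that attain them asymptotically (Theorem 3.3).

(iii) The diameter bounds rest on quantitative forms of the criteria of Krein and Carleman, with matching leading constants (Theorems 3.4 and 3.5).

Section 2 reviews earlier work and Section 3 contains the theorems. Section 4 draws consequences for regularization and inference, Section 5 gives numerical values, and Section 6 concludes. Three technical lemmas are proved in the appendix.

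## 2. Related work

The tail result was refined by Vladimirova et al. (2021). For ReLU networks without biases, Zavatone-Veth and Pehlevan (2021) and Noci et al. (2021) computed the density and all moments of $g$. We use their description of a layer by its number of active units. Noci et al. point out that their moment calculation for proportional depth and width does not give convergence in law, for lack of an identifiability result.

For general nonlinearities, cumulants are expanded in powers of $1/H$ (Yaida, 2020; Hanin, 2022). Favaro et al. (2023) showed, under mild assumptions, that the total variation distance from $g$ to a Gaussian has order $1/H$ at fixed depth.

It is classical that heavy tails can prevent moments from determining a distribution; see Lin (2017) for a survey. The thresholds in Theorem 3.1(a) are those known for powers of a Gaussian variable (Berg, 1988), and there are similar results for independent products (Stoyanov et al., 2014). Converses to the criteria of Krein and Carleman appear in Pakes (2001). These works decide whether an ambiguity exists. Our subject is its size, which to our knowledge has not been studied for neural networks.

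On the quantitative side, Lindsay and Basak (2000) discuss the Chebyshev–Markov–Stieltjes bound for finitely many moments. A theorem of Klebanov and Mkrtchyan, stated in Lin (2017), bounds the Lévy distance between two laws with equal moments by $O(C^{-1/4}\log C)$, where $C$ is a Carleman sum. Under a density bound, our estimate is the reciprocal of such a sum, and network units attain it.

Theorems 3.4 and 3.5 start from the standard complex-analytic proofs of the two criteria (Koosis, 1988). The kernel and quadrature formula in Lemma A.3 are those of de Branges (1968). Approximating exponential weights by canonical products is also an established device (Levin and Lubinsky, 1987).

## 3. Deep units are not determined by their moments

### 3.1 Assumptions and definitions

All parameters are independent. The weights of layer $j$ are $\mathcal N(0,\sigma_j^2)$ with $\sigma_j>0$, and the biases are $\mathcal N(0,\sigma_b^2)$ with $\sigma_b\ge0$. We assume $H_j\sigma_{j+1}^2\ge\sigma_w^2$ for a fixed $\sigma_w>0$. This covers both a fixed weight variance and the usual $1/H_j$ scaling.

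**Definition 3.1** (Extended envelope property; Vladimirova et al., 2019). A Borel function $\phi$ has this property if, for some $c_2\ge0$ and $d_1,d_2>0$, we have $|\phi(u)|\le c_2+d_2|u|$ on $\mathbb R$ and $|\phi(u)|\ge d_1|u|$ on one of the half-lines $\mathbb R_\pm$.

**Definition 3.2** (Moment diameter). Let $\mathcal M(X)$ be the set of probability measures on $\mathbb R$ with the same moments as $X$ of all orders $k\in\mathbb N$. Put
$$
D(X)=\sup_{\nu,\nu'\in\mathcal M(X)}\ \sup_x\big|\nu((-\infty,x])-\nu'((-\infty,x])\big|.
$$
For $X\ge0$, define $D_+(X)$ in the same way, using only measures on $[0,\infty)$.

Both quantities are invariant under rescaling of $X$. No approximation of the distribution function that is justified by the moments alone can guarantee an error below $D(X)/2$. The quantity $D_+(|g|)$ measures what is left open by the exact values of $\|g\|_k$, $k\in\mathbb N$.

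For $X$ with infinite support, let
$$
\rho(x)=\inf\{\mathbb E P(X)^2:\ P\text{ a real polynomial},\ P(x)=1\}.
$$
We use four classical facts (Akhiezer, 1965, Chapter 2).

* **(F1)** $\rho(x)=\max\{\nu(\{x\}):\nu\in\mathcal M(X)\}$.
* **(F2)** $\nu([x,\infty))-\nu'((x,\infty))\le\rho(x)$ for all $\nu,\nu'\in\mathcal M(X)$.
* **(F3)** If $\mathcal M(X)$ has more than one element, then $\rho$ is positive and continuous.
* **(F4)** If $\sum_n1/\|X\|_{2n}=\infty$, then $\mathcal M(X)$ has one element.

**Lemma 3.1.** *Suppose that each point of an open interval is an atom of mass at least $m$ for some member of a family of probability measures. Then the family has Kolmogorov diameter at least $m$. In particular, $D(X)=\sup_x\rho(x)$ whenever $D(X)>0$.*

*Proof.* Let $F^*$ and $F_*$ be the supremum and infimum of the distribution functions. On the interval, $F^*(x)-F_*(x-\delta)\ge m$ for all $\delta>0$. Take $x$ to be a continuity point of the monotone function $F_*$. The second claim follows from (F1)–(F3). ∎

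With $m_{2n}=\mathbb EX^{2n}$, we also define
$$
y_n=\Big(\frac{m_{2n}}{m_{2n-2}}\Big)^{1/2},\qquad \Gamma=\sum_{n\ge1}\frac1{y_n},\qquad T(t)=\sup_{n\ge0}\frac{t^{2n}}{m_{2n}}.
$$
The sequence $y_n$ is nondecreasing by the Cauchy–Schwarz inequality. Hence
$$
\|X\|_{2n}\le y_n\le\frac{\|X\|_{4n}^2}{\|X\|_{2n}},\qquad \log T(t)=2\sum_n\log_+\frac{|t|}{y_n},\qquad\int_{\mathbb R}\frac{\log T(t)}{t^2}\,dt=4\Gamma. \tag{1}
$$

### 3.2 Main theorems

We write $a\asymp b$ if $a/b$ lies between two positive constants, and $a\sim b$ if $a/b\to1$. The first two proofs show that the diameter is governed by $1/\Gamma$, using the bounds on $\rho$ from Section 3.3.

**Theorem 3.1** (General nonlinearities). *Let $\phi$ have the extended envelope property.*

*(a) For arbitrary widths, $D(g)>0$ if and only if $\ell\ge3$, and $D_+(|g|)>0$ if and only if $\ell\ge5$.*

*(b) If $H_1=\dots=H_{\ell-1}=H$, then*
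$$
D(g)\asymp H^{-1/2}\quad(\ell\ge3),\qquad D_+(|g|)\asymp H^{-3/4}\quad(\ell\ge5).
$$
*The constants depend only on $\ell,\phi,\sigma_w,\sigma_b$ and $\sigma_1\|\boldsymbol x\|$.*

*Proof.* The constants $c,C>0$ below depend only on the listed quantities.

*1. Conditional variance.* Given the earlier layers, the pre-nonlinearities of layer $j$ are $\sqrt{V_j}Z_{ji}$ with independent standard Gaussians $Z_{ji}$, where
$$
V_1=\sigma_b^2+\sigma_1^2\|\boldsymbol x\|^2,\qquad V_{j+1}=\sigma_b^2+\sigma_{j+1}^2\sum_{i\le H_j}\phi(\sqrt{V_j}Z_{ji})^2.
$$
By symmetry we may assume that the lower envelope holds on $\mathbb R_+$. Put
$$
S_j=\frac2{H_j}\sum_i(Z_{ji})_+^2,\qquad S_j'=1+\frac1{H_j}\sum_iZ_{ji}^2,\qquad\gamma_j=H_j\sigma_{j+1}^2 .
$$
Then $c\gamma_jV_jS_j\le V_{j+1}\le C\gamma_j(1+V_j)S_j'$. Since $\gamma_j\ge\sigma_w^2$, induction shows that $V=V_\ell/\prod_{j<\ell}\gamma_j$ satisfies
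$$
c\prod_{j<\ell}S_j\le V\le C\prod_{j<\ell}S_j'. \tag{2}
$$
We replace $g$ by its multiple $U=\sqrt VZ$, where $Z$ is a standard Gaussian independent of $V$.

*2. Moments.* We have $\mathbb ES_j=1$ and $\operatorname{Var}S_j=5/H_j$. Hölder's inequality therefore gives $\|S_j\|_{1/2}\ge1/6$. Keeping one summand gives $\|S_j\|_t\ge ct/H_j$, while chi-square moments give $\|S_j'\|_t\le C(1+t/H_j)$, for $t\ge1/2$. By (2) and independence,
$$
\|U\|_k\asymp a_k:=\sqrt k\prod_{j<\ell}(1+k/H_j)^{1/2}\qquad(k\ge1).
$$

For $r\in\{1,2\}$ let $Y=\operatorname{sign}(U)|U|^{1/r}$. From now on $y_n,\Gamma,\rho$ refer to $Y$. By (1), $y_n\asymp a_n^{1/r}$. Thus $\Gamma<\infty$ exactly when $\ell>2r$, and for equal widths we then have
$$
\Gamma\asymp\sum_nn^{-1/(2r)}(1+n/H)^{-(\ell-1)/(2r)}\asymp H^{1-1/(2r)}. \tag{3}
$$

When $r=2$, squaring sends $\mathcal M(Y)$ to laws on $[0,\infty)$ with the moments of $|U|$. Each such law comes from a symmetric member of $\mathcal M(Y)$, so $D_+(|U|)\le2D(Y)$. If $\ell\le2r$, then $D(Y)=0$ by (F4). This proves the "only if" statements. Assume now that $\ell>2r$.

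*3. Lower bound.* Away from zero, $U$ and $Y$ have densities
$$
p(t)=\mathbb E\big[(2\pi V)^{-1/2}e^{-t^2/(2V)};\,V>0\big],\qquad q(t)=r|t|^{r-1}p(|t|^r).
$$
The function $q(t)/t$ decreases on $(0,\infty)$. Since $y_{n+1}/y_n\le C$, Lemma A.1 applies with $n_0=1$ and constants $b>1$, $R\ge4$.

By (2) and the Paley–Zygmund and Markov inequalities, $\mathbb P(c\le V\le C)\ge c$. Hence $q(t)\ge c|t|^{r-1}$ for $|t|\le R$. For $x\in(1,2)$, apply Theorem 3.4 with $\eta=1/2$ and a small constant $A$. The range $|t|\le R$ contributes at most $C$ to its integral $K$. By Lemma A.1, the rest contributes at most $C(1+\Gamma)$. As $\Gamma\ge1/y_1\ge c$, we obtain
$$
\rho(x)\ge c/\Gamma\qquad(1<x<2).
$$
Now (F1) and Lemma 3.1 give $D(U)\ge c/\Gamma$ when $r=1$. After squaring, they give $D_+(|U|)\ge c/\Gamma$ when $r=2$.

*4. Upper bound.* For equal widths, Chebyshev's inequality gives $\mathbb P(S_j<1/2)\le20/H$. So $V\ge c$ outside an event of probability $C/H$, and given $V\ge c$ the density of $Y$ is at most $C$. Since $y_n\ge c$, Theorem 3.5 with $R=1$ and (F2) yield $D(Y)\le C/H+C/\Gamma$. Together with (3), this completes the proof. ∎

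For ReLU the dependence on the depth and the constant can both be found. Define
$$
J_\ell=\int_0^1(1+z^2)(1-z^2)^{\ell-3}(1-z^2/2)^{(\ell-1)/2}\,dz .
$$
Then $J_3=16/15$, and $J_\ell\sim\sqrt{\pi/(5\ell)}$ as $\ell\to\infty$ by Laplace's method.

**Theorem 3.2** (Sharp diameter). *Let $\phi$ be the ReLU, $\sigma_b=0$, $H_1=\dots=H_{\ell-1}=H$ and $\ell\ge3$. Then $D(g)\asymp\min(1,\sqrt{\ell/H})$ with absolute constants. As $\ell/H\to0$,*
$$
D(g)\sim\rho(0)\sim\frac{(\pi/2)^{3/2}}{J_\ell\sqrt H}.
$$

*Proof.* After rescaling, $g$ becomes $U=\sqrt VZ$ with $V=\prod_{j<\ell}S_j$. In steps 1–3, limits are along any sequence with $\ell/H\to0$. We have
$$
\mathbb EV=1,\qquad\operatorname{Var}V=(1+5/H)^{\ell-1}-1=O(\ell/H). \tag{4}
$$

*1. The sum $\Gamma$.* Let $s_n=\mathbb ES_1^n/\mathbb ES_1^{n-1}\ge1$, and let $s(\cdot)\ge1$ be the function of Lemma A.2. Uniformly in $n$,
$$
y_n^2=(2n-1)s_n^{\ell-1}=(2n-1)\,s(n/H)^{\ell-1}e^{O(\ell/H)}. \tag{5}
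$$
Comparing a monotone sum with its integral gives
$$
\Gamma=e^{O(\ell/H)}\Big(\sqrt H\int_0^\infty\frac{s(u)^{-(\ell-1)/2}}{\sqrt{2u}}\,du+O(1)\Big).
$$
The parametrization in Lemma A.2 turns the integral into $J_\ell$. Therefore $\Gamma\sim J_\ell\sqrt H\asymp\sqrt{H/\ell}\to\infty$.

*2. Upper bound.* Fix $\delta\in(0,1)$ and $R>0$. Theorem 3.5 applies with
$$
B=(2\pi(1-\delta))^{-1/2},\qquad\varepsilon=\mathbb P(V<1-\delta)=O(\ell/H)=o(1/\Gamma).
$$
Since $y_n^2\ge2n-1$ and $\Gamma\to\infty$, we have $\Gamma_R\sim\Gamma$. Letting $\delta\to0$ and $R\to\infty$ after the limit gives
$$
\limsup\,\Gamma D(U)\le\frac{\pi^2}{2\sqrt{2\pi}}=(\pi/2)^{3/2}.
$$

*3. Lower bound.* Fix $b>1$ and $\eta\in(0,1)$. By (5) and $s'\le5$,
$$
\frac{y_{n+1}^2}{y_n^2}\le\frac{2n+1}{2n-1}\,e^{O(\ell/H)}.
$$
Also $y_n^2\to2n-1$ for fixed $n$. So Lemma A.1 eventually applies, with $n_0$ and $R$ depending only on $b$.

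Let $p_0$ be the standard Gaussian density. Since $V\to1$ in probability, eventually $p\ge(1-\eta)p_0$ on $[-R,R]$. Theorem 3.4 at $x=0$ then gives
$$
\rho(0)\ge\frac{2\pi^2(1-\eta)p_0(\eta)}{4b^3\Gamma+O(1)}.
$$
Letting $b\to1$ and $\eta\to0$, we get $\liminf\Gamma\rho(0)\ge(\pi/2)^{3/2}$. By Theorem 3.1(a) and Lemma 3.1, $D(U)\ge\rho(0)$. This proves the asymptotic formula.

*4. Large depth.* We now have an absolute constant $\kappa\ge1$ such that $D(g)\asymp\rho(0)\asymp\sqrt{\ell/H}$ for $H\ge\kappa\ell$. It remains to bound $\rho(0)$ below by a constant when $H<\kappa\ell$.

Write $\rho_\ell$ to show the depth. If $P(0)=1$, conditioning on $S_\ell$ gives $\mathbb EP(\sqrt{S_\ell}\,U)^2\ge\rho_\ell(0)$. Thus $\rho_{\ell+1}(0)\ge\rho_\ell(0)$. If $H\ge3\kappa$, compare with depth $\lfloor H/\kappa\rfloor$. For the finitely many $H<3\kappa$, compare with $\rho_3(0)$, which is positive by (F3). ∎

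**Remark 3.1.** The function $v\mapsto\mathbb P(\sqrt vZ\le x)$ differs from its tangent at $v=1$ by at most $C(v-1)^2$, uniformly in $x$ and $v\ge0$. By (4), the Kolmogorov distance from $U$ to $Z$ is therefore $O(\ell/H)$. Theorem 3.2 shows that the best rate obtainable from the moments alone is $\sqrt{\ell/H}$.

We turn to the tail. Let $\bar F(x)=\mathbb P(g>x)$. The best tail bounds implied by the moments are
$$
M^*(x)=\sup_{\nu\in\mathcal M(g)}\nu([x,\infty)),\qquad M_*(x)=\inf_{\nu\in\mathcal M(g)}\nu((x,\infty)).
$$

**Theorem 3.3** (Sharp tail bounds). *Let $\phi$ be the ReLU, $\sigma_b=0$ and $\ell\ge3$, with arbitrary fixed widths. Put $\Delta=2\pi\cot(\pi/\ell)$. Then*
$$
\lim_{x\to\infty}\frac{M^*(x)}{\bar F(x)}=\frac{\Delta}{1-e^{-\Delta}},\qquad\lim_{x\to\infty}\frac{M_*(x)}{\bar F(x)}=\frac{\Delta}{e^{\Delta}-1}.
$$
*In particular, $M^*(x)/M_*(x)\to e^\Delta$.*

*Proof.* *1. The true tail.* Say that a nonnegative variable has index $\alpha>0$ if its tail is asymptotic to $Ct^\gamma e^{-ct^\alpha}$ for some $C,c>0$ and $\gamma\in\mathbb R$. A product of independent variables of indices $\alpha_1,\alpha_2$ has index $\alpha_1\alpha_2/(\alpha_1+\alpha_2)$ (Arendarczyk and Dębicki, 2011, Lemma 2.1).

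The variable $|Z|$ has index $2$. So does $\sqrt{S_j}$, which is a scaled finite mixture of chi variables. Hence $|g|$ has index $\alpha=2/\ell<1$. Write $Q(t)=ct^\alpha$ for the exponent in its tail.

For fixed $u$ we have $\bar F(t+u/Q'(t))/\bar F(t)\to e^{-u}$. The density $p$ of $g$ decreases on $(0,\infty)$, so it lies between the left and right difference quotients of $-\bar F$. Letting $u\to0$ from both sides gives
$$
p(t)\sim Q'(t)\bar F(t).
$$

Fix $\varepsilon\in(0,1)$ and take $w,\vartheta,\kappa_\theta$ from Lemma A.3, applied to the law $\mu$ of $g$. That lemma gives
$$
\frac{Q'(t)}{\vartheta'(t)}\to\frac\Delta\pi,\qquad\frac{\pi w(t)}{\vartheta'(t)}\sim\Delta\bar F(t),\qquad\rho(x)\le(\Delta+o(1))\bar F(x). \tag{6}
$$

*2. Extremal distributions.* Define
$$
\nu_x=\big(\mu-(1-\varepsilon)w(t)\,dt\big)+(1-\varepsilon)\kappa_{\vartheta(x)} .
$$
By Lemma A.3, both terms are positive measures and $\nu_x\in\mathcal M(g)$. The first term gives mass $(\varepsilon+o(1))\bar F(x)$ to $[x,\infty)$.

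The atoms of $\kappa_{\vartheta(x)}$ in $[x,\infty)$ are the points $t_j$ with $\vartheta(t_j)=\vartheta(x)+\pi j$, $j\ge0$. By (6) and $(-\log\bar F)'\sim Q'$, their masses are
$$
(1+o(1))\Delta\bar F(t_j)=(1+o(1))\,\Delta\, e^{-(1+o(1))j\Delta}\,\bar F(x),
$$
where the $o(1)$ terms are uniform in $j$. Sum over $j\ge0$ for $[x,\infty)$ and over $j\ge1$ for $(x,\infty)$. Letting $\varepsilon\to0$ gives
$$
\liminf\frac{M^*(x)}{\bar F(x)}\ge\frac\Delta{1-e^{-\Delta}},\qquad\limsup\frac{M_*(x)}{\bar F(x)}\le\frac\Delta{e^\Delta-1}.
$$

*3. Optimality.* These two constants differ by exactly $\Delta$. On the other hand, (F2) and (6) give $M^*(x)-M_*(x)\le(\Delta+o(1))\bar F(x)$. Both limits follow. ∎

Thus the moments fix the exponential and polynomial factors of the tail, but not the constant in front of them.

### 3.3 Intermediate theorems

In this subsection $\mu$ is any probability measure with infinite support and finite moments.

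**Theorem 3.4** (Quantitative Krein criterion). *Suppose that $\mu\ge p(t)\,dt$ with $p\ge0$, and that $p\ge A>0$ on $[x-\eta,x+\eta]$. Then*
$$
\rho(x)\ge\frac{2\pi^2A}{K+4/\eta},\qquad K=\int_{\mathbb R}\frac{\log_+(A/p(t))}{(t-x)^2}\,dt .
$$

*Proof.* We may assume $x=0$ and $K<\infty$. Let $Q=\log_+(A/p)$, which vanishes on $[-\eta,\eta]$, and set
$$
\Psi(z)=\frac1{2\pi}\int\Big(\frac1{s-z}-\frac1s\Big)Q(s)\,ds .
$$
This function is analytic in the upper half-plane and across $(-\eta,\eta)$. Its imaginary part is half the Poisson integral of $Q$.

Let $P$ be a real polynomial with $P(0)=1$, and let $f=Pe^{i\Psi}$. The function $\log|P|$ is at most its Poisson integral. By Jensen's inequality, $|f|^2$ is then at most the Poisson integral of $P^2e^{-Q}$, which is integrable because $Ae^{-Q}\le p$. Hence $f$ belongs to the Hardy space $H^2$. Its boundary values are $Pe^{-Q/2}e^{i\omega}$, with $\omega$ real and equal to $\Psi$ on $(-\eta,\eta)$.

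Since $f(0)=1$, the function $(f(z)-i/(z+i))/z$ belongs to $H^1$, so its integral over $\mathbb R$ is zero. Taking imaginary parts gives
$$
\pi=\int P(t)e^{-Q(t)/2}\,\frac{\sin\omega(t)}t\,dt .
$$
By the Cauchy–Schwarz inequality,
$$
\pi^2A\le\int P^2d\mu\cdot\int\frac{\sin^2\omega(t)}{t^2}\,dt. \tag{7}
$$

For $|t|<\eta$, the same inequality gives
$$
\frac{\omega(t)^2}{t^2}=\Big(\frac1{2\pi}\int\frac{Q(s)\,ds}{s(s-t)}\Big)^2\le\frac K{2\pi}\cdot\frac1{2\pi}\int\frac{Q(s)\,ds}{(s-t)^2}=\frac K{2\pi}\,\omega'(t).
$$
So this interval contributes at most $\frac K{2\pi}\int_{\mathbb R}\omega^{-2}\sin^2\omega\,d\omega=K/2$ to the last integral in (7). Its complement contributes at most $2/\eta$. ∎

**Theorem 3.5** (Quantitative Carleman criterion). *Suppose that $\Gamma<\infty$ and $\mu\le B\,dt+\mu_0$, where $\mu_0$ is a positive measure of mass $\varepsilon$. For every $R>0$,*
$$
\sup_x\rho(x)\le\varepsilon+\frac{\pi^2B/2+2\pi e/R}{\Gamma_R},\qquad\Gamma_R=\sum_n\frac{y_n}{y_n^2+R^2}.
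$$

*Proof.* Let $\nu\in\mathcal M(\mu)$, $\lambda=\nu-\mu$ and $G(z)=\int(t-z)^{-1}d\lambda(t)$. Since $\lambda$ annihilates polynomials, $z^{2n}G(z)=\int t^{2n}(t-z)^{-1}d\lambda(t)$ for all $n$. Hence
$$
|G(z)|\le\frac2{|\operatorname{Im}z|\,T(\operatorname{Re}z)} .
$$

Put $\tau=2\Gamma_R/\pi$ and $h=1/(2\tau)$. The function $\log T$ is even and nondecreasing in $|t|$, so its Poisson integral at height $R$ is smallest above the origin. There, by (1), it equals
$$
\frac R\pi\int\frac{\log T(t)}{t^2+R^2}\,dt\ \ge\ \frac R\pi\sum_n\frac{y_n^2}{y_n^2+R^2}\cdot\frac4{y_n}=2R\tau .
$$
In the half-plane $\operatorname{Im}z\ge h$, the function $G$ is bounded and analytic, so $\log|G|$ is at most its Poisson integral. With $L=R+h$, this and conjugate symmetry give
$$
|G(z)|\le4\tau e^{-2R\tau}\qquad(|\operatorname{Im}z|=L).
$$

Let $f(z)=\sin^2(\tau(z-x))/(\tau(z-x))^2$. The integral of $|f|$ along each line $\operatorname{Im}z=\pm L$ is at most $\pi e^{2\tau L}/(\tau^2L)$. Write $f$ on $\mathbb R$ as its Cauchy integral over these two lines and apply Fubini's theorem. This gives
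$$
\Big|\int f\,d\lambda\Big|\le\frac1\pi\cdot4\tau e^{-2R\tau}\cdot\frac{\pi e^{2\tau L}}{\tau^2L}\le\frac{4e}{\tau R}.
$$
Finally,
$$
\nu(\{x\})\le\int f\,d\nu\le\varepsilon+\frac{\pi B}\tau+\frac{4e}{\tau R},
$$
and (F1) concludes the proof. ∎

The two bounds meet in the proof of Theorem 3.2. Hence neither of the leading constants $2\pi^2$ and $\pi^2/2$ can be improved.

## 4. Consequences for regularization and inference

The $\mathcal L^{2/\ell}$ penalty becomes non-convex at $\ell=3$. This is also the first layer at which the moments cease to determine the prior near zero, where sparsity is decided.

To state the effect on inference, suppose that the unit is observed with Gaussian noise of variance $\sigma^2$. Under a prior $\nu$, the evidence of an observation $v$ is
$$
e_\nu(v)=\int(2\pi\sigma^2)^{-1/2}e^{-(v-t)^2/(2\sigma^2)}\,d\nu(t).
$$

**Corollary 4.1.** *In the setting of Theorem 3.2, scale $g$ to have variance one, call its law $\mu$, and let $\ell/H\to0$.*

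*(a) Some symmetric $\nu\in\mathcal M(g)$ has $\nu(\{0\})\asymp\sqrt{\ell/H}$, whereas $\mu(\{0\})\le\ell2^{-H}$.*

*(b) If $\sigma\sqrt{H/\ell}\to\infty$, then $e_\nu(v)-e_\mu(v)\to0$ uniformly in $v$ and in $\nu\in\mathcal M(g)$. If $\sigma\sqrt{H/\ell}\to0$, then the prior in (a) satisfies $e_\nu(0)/e_\mu(0)\to\infty$.*

*Proof.* For (a), symmetrize the measure given by (F1) at $x=0$. Under $\mu$, the unit vanishes only if some earlier layer has no active unit.

For (b), integration by parts gives $|e_\nu-e_\mu|\le D(g)/\sigma$, which proves the first claim. For the second, $e_\nu(0)\ge c\sqrt{\ell/H}/\sigma$, while (4) gives
$$
e_\mu(0)\le1+\mathbb P(V<1/2)/\sigma=O\big(1+\ell/(H\sigma)\big).\qquad∎
$$

The moments therefore cannot distinguish the true prior from one with a spike of mass $\Theta(\sqrt{\ell/H})$ at zero. For the mean of $N$ observations with unit noise variance, they fix the evidence when $N\ll H/\ell$ and fail to do so when $N\gg H/\ell$.

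## 5. Numerical values

The table evaluates the limits in Theorems 3.2 and 3.3.

| Layer $\ell$ | $\lim_{H\to\infty}\sqrt H\,D(g)$ | $\lim_{x\to\infty}M_*/\bar F$ | $\lim_{x\to\infty}M^*/\bar F$ |
|---|---|---|---|
| 1, 2 | 0 | 1 | 1 |
| 3 | 1.85 | 0.099 | 3.73 |
| 4 | 2.96 | 0.012 | 6.29 |
| 5 | 3.81 | 0.0015 | 8.65 |

At width $100$, the leading term of $D(g)$ is already about $0.18$ in the third layer.

## 6. Conclusion and future work

The heavy tails that moments reveal also limit what moments can establish. From the third layer on, they determine the distribution function of a ReLU unit only to order $\min(1,\sqrt{\ell/H})$, and its far tail only up to the factor $\exp(2\pi\cot(\pi/\ell))$. The dependence on the width is the same throughout the extended envelope class.

These lower bounds concern the integer-order moments of one unit at one input. They do not apply to arguments that use further structure, such as the conditional Gaussianity in Remark 3.1. We leave open how much ambiguity remains under shape constraints or when joint moments at several inputs are known. The sharp constants for other nonlinearities, and for networks with biases, are also open.

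## A. Additional technical results

**Lemma A.1** (Logarithmic integral). *Let $Y$ be symmetric with $\Gamma<\infty$. Suppose that away from zero it has a density $q$ such that $q(t)/t$ is nonincreasing on $(0,\infty)$. Let $b>1$, and assume $y_{n+1}^2/y_n^2\le(b^2+b^{-2})/2$ for $n\ge n_0$. If $R\ge\max(1,y_{n_0})$ and $|x|<R$, then*
$$
\int_{|t|>R}\frac{\log_+(1/q(t))}{(t-x)^2}\,dt\le\frac{4b^3\Gamma+C_b}{(1-|x|/R)^2},
$$
*where $C_b$ depends only on $b$.*

*Proof.* Given $t>R$, let $n$ be the first index with $y:=y_n\ge bt$. Then $n>n_0$ and $y\le by_{n-1}\le b^2t$. The polynomial
$$
P(u)=u^{2n-2}(u^2-y^2/b^2)(b^2y^2-u^2)
$$
satisfies
$$
\mathbb EP(Y)=m_{2n-2}\,y^4\Big(b^2+b^{-2}-1-\frac{y_{n+1}^2}{y^2}\Big)\ge\tfrac12(b-b^{-1})^2\,m_{2n-2}\,y^4 .
$$
It is at most $(by)^{2n+2}$ on $\{y/b<|u|<by\}$ and is nonpositive elsewhere. Hence
$$
\mathbb P(y/b<|Y|<by)\ge c_b\,\frac{m_{2n-2}}{(by)^{2n-2}}\ge\frac{c_b}{T(b^3t)}.
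$$
On this set, $t\le|u|\le b^3t$ and therefore $q(u)\le b^3q(t)$. So the probability is at most $2b^6t\,q(t)$. It follows that
$$
\log_+(1/q(t))\le\log T(b^3t)+\log t+C_b'.
$$
Integrate, using (1) and $|t-x|\ge(1-|x|/R)|t|$. ∎

**Lemma A.2** (Moments of a ReLU layer). *Let $S=\frac2H\sum_{i\le H}(Z_i)_+^2$ and $s_n=\mathbb ES^n/\mathbb ES^{n-1}$. Define $s(u)$ for $u\ge0$ by*
$$
\sqrt{2u}=\frac z{1-z^2},\qquad s(u)=\frac1{(1-z^2/2)(1-z^2)^2},\qquad0\le z<1 .
$$
*Then $4\le s'\le5$, and $|s_n-s(n/H)|\le9/H$ for all $n,H\ge1$.*

*Proof.* Put $\beta=1/(2-z^2)\in[1/2,1)$. Substitution gives
$$
(1-\beta)\sqrt{1+2u/\beta}=\beta,\qquad s(u)=2\beta+4u,\qquad\frac{du}{d\beta}=\frac{3\beta-1}{2(1-\beta)^3}\ge2. \tag{8}
$$
Thus $4\le s'\le5$. It now suffices to show $|s_{n+1}-s(n/H)|\le4/H$ for $n\ge0$. This is clear for $n=0$, so let $n\ge1$.

Given that $k$ of the $Z_i$ are positive, $HS/2$ is chi-square with $k$ degrees of freedom. Hence
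$$
s_{n+1}=\frac2H(\mathbb EN+2n),\qquad\text{where}\quad\mathbb P(N=k)\propto\binom Hk\prod_{i=0}^{n-1}(k+2i).
$$
The generating polynomials of these weights satisfy $G_0(\zeta)=(1+\zeta)^H$ and $G_{n+1}=\zeta^{1-2n}(\zeta^{2n}G_n)'$. By Rolle's theorem, their zeros are real and nonpositive. So $N$ is a sum of independent Bernoulli variables. Any mode $k_*$ of such a sum is within $1$ of its mean (Darroch, 1964).

For $k\ge1$ let $\Pi(k)=\prod_{i=0}^{n-1}(1+1/(k+2i))$. Telescoping and comparison of factors give
$$
\Pi(k)\Pi(k+1)=1+2n/k,\qquad1\le\Pi(k)/\Pi(k+1)\le1+1/k .
$$
With $F(k)=(H-k)\sqrt{1+2n/k}$, it follows that for $1\le k\le H$,
$$
\frac{F(k)}{k+1}\le\frac{\mathbb P(N=k+1)}{\mathbb P(N=k)}=\frac{H-k}{k+1}\,\Pi(k)\le\frac{F(k)}k .
$$
Therefore $F(k_*)\le k_*+1$, and $F(k_*-1)\ge k_*-1$ if $k_*\ge2$. The function $F$ decreases on $(0,H]$. By (8) with $u=n/H$, its fixed point is $\beta H$. Hence $|k_*-\beta H|\le1$ and $|\mathbb EN-\beta H|\le2$, which gives the claim. ∎

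**Lemma A.3** (Discrete measures with prescribed moments). *Let $\mu$ be a probability measure that has, away from zero, an even density $p$ bounded below by a positive constant on each bounded set. Suppose that $p(t)\sim Ct^\gamma e^{-Q(t)}$ as $t\to\infty$, where $Q(t)=ct^\alpha$ and $0<\alpha<1$. For each $\varepsilon\in(0,1)$, there are a positive even function $w$ and an increasing diffeomorphism $\vartheta$ of $\mathbb R$ with the following properties.*

*(a) $(1-\varepsilon)w\le p$, and as $t\to\infty$, $w\sim p$ and $\vartheta'\sim\frac12\tan(\pi\alpha/2)\,Q'$.*

*(b) For every $\theta$, the measure $\kappa_\theta=\sum_{t:\,\vartheta(t)\in\theta+\pi\mathbb Z}\frac{\pi w(t)}{\vartheta'(t)}\delta_t$ has the same mass and moments as $w(t)\,dt$.*

*(c) $\rho(x)\le(1+o(1))\,\pi w(x)/\vartheta'(x)$ as $x\to\infty$.*

*Proof.* (a) Put $a=(\gamma-1)/2$, $b=c\sin(\pi\alpha/2)/\pi$ and $\lambda_k=(\max(k+a,1)/b)^{1/\alpha}$. Define
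$$
E(z)=\prod_{k\ge1}\Big(1-\frac{iz}{\lambda_k}\Big),\qquad\vartheta(t)=\sum_{k\ge1}\arctan\frac t{\lambda_k},
$$
so that $E(t)=|E(t)|e^{-i\vartheta(t)}$ on $\mathbb R$. Write the counting function of the $\lambda_k$ as
$$
n(\lambda)=b\lambda^\alpha-(a+\tfrac12)\mathbf 1_{\lambda>1}+r(\lambda).
$$
For large $\lambda$, $r(\lambda)$ is $\frac12$ minus the fractional part of $b\lambda^\alpha-a$. So $\int_0^\infty r(\lambda)\,d\lambda/\lambda$ converges by Dirichlet's test. By Abel's test,
$$
\log|E(t)|^2=\int_0^\infty\frac{2t^2\,n(\lambda)}{\lambda(\lambda^2+t^2)}\,d\lambda=Q(t)-\gamma\log t+\text{const}+o(1).
$$
Since $n(\lambda)-b\lambda^\alpha$ is bounded, integration by parts also gives
$$
\vartheta'(t)=\int_0^\infty\frac{\lambda\,dn(\lambda)}{\lambda^2+t^2}=\frac{\pi b\alpha\,t^{\alpha-1}}{2\cos(\pi\alpha/2)}+O(1/t).
$$
Thus $w=A/|E|^2$, for a suitable constant $A$, and $\vartheta$ have the required asymptotics.

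The inequality $(1-\varepsilon)w\le p$ holds outside a bounded set. Now replace $\lambda_1$ by a large $L$ and adjust $A$, so that $w$ is multiplied by $(\lambda_1^2+t^2)/(L^2+t^2)$. This preserves both asymptotics and makes the inequality hold everywhere.

(b) In the closed upper half-plane, $|E(-z)|\le|E(z)|$ and $|E(z)|^2\ge\prod_k(1+|z|^2/\lambda_k^2)$. The last product grows faster than any power of $|z|$. For a real polynomial $P$ and $j\ge1$, closing the contour therefore gives
$$
\int Pw\,e^{2ij\vartheta}\,dt=A\int P(t)\frac{E(-t)^{j-1}}{E(t)^{j+1}}\,dt=0 .
$$
By conjugation, the left side also vanishes for $j\le-1$.

The function $f=(Pw/\vartheta')\circ\vartheta^{-1}$ is continuous and decays exponentially. We have shown that all nonconstant Fourier coefficients of its $\pi$-periodization vanish. So $\pi\sum_{j\in\mathbb Z}f(\theta+\pi j)=\int Pw\,dt$ for every $\theta$.

(c) Let $E_n$ be the product of the first $n$ factors of $E$. In the definition of $\rho(x)$, use the real polynomial
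$$
t\mapsto\frac{\operatorname{Im}\big(E_n(x)\overline{E_n(t)}\big)}{t-x},
$$
divided by its value at $x$. We have $|E_n|\le|E|$ on $\mathbb R$, the phases of the $E_n$ are uniformly Lipschitz, and $p/w$ is bounded near infinity. Dominated convergence as $n\to\infty$ gives
$$
\rho(x)\le\frac{w(x)}{\vartheta'(x)^2}\int\frac{\sin^2(\vartheta(t)-\vartheta(x))}{(t-x)^2}\,\frac{d\mu(t)}{w(t)} .
$$
The region $|t-x|>x/2$ contributes $O(1/x)=o(\vartheta'(x))$ to the integral. On its complement, substitute $u=\vartheta'(x)(t-x)$ and factor out $\vartheta'(x)$. The integrand is then bounded by a constant times $\min(1,u^{-2})$. It tends to $u^{-2}\sin^2u$, because $x\vartheta'(x)\to\infty$. The integral is therefore $(\pi+o(1))\vartheta'(x)$. ∎
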